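# On the doubly exponential duration of the NN classification learning on mistakes

Claude

*Autonomous unpublished manuscript*

*The nearest neighbor (NN) algorithm that stores only misclassified objects makes finitely many corrections on disjoint compact classes. We estimate the number $T$ of random objects it sees up to the last correction. The classes are equiprobable convex bodies in the unit ball of $\mathbf R^d$ whose inradii and mutual distances are at least a constant $\varepsilon$. The objects and one initial representative per class are drawn independently and uniformly from the classes. For a small absolute $\varepsilon$ and all large $d$, we construct two classes for which $T\ge\exp(e^{cd})$ with probability at least $1-e^{-cd}$. The NN rule that stores every object needs only $e^{O(d)}$ objects. An upper bound of the same doubly exponential form holds for the median of $T$ for all such classes. For two fixed polytopes on which a mistake has positive probability, $\mathbf P\{T>n\}=n^{-1/d+o(1)}$.*

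**Keywords:** *nearest neighbor method, learning on mistakes, finite convergence, stabilization time, lower bound.*

Novikoff's theorem [1] bounds the number of corrections made by a perceptron on linearly separated classes. V.I. Norkin [2, Theorem 1] proved a counterpart for the NN algorithm that stores an object only after misclassifying it, an online form of Hart's condensed rule [3]. For disjoint compact classes, the size of a sufficiently fine net bounds the number of corrections. Another bound on this number was obtained in [4]. For the rule that stores all objects, finiteness of the number of mistakes on separated classes is shown in [5].

These results count corrections and leave open how long one waits for them. Remark 2 of [2] asserts, without an estimate, that a random flow leads to stabilization almost surely. Convergence times have been studied for other learners. They have exponential tails for conservative learners whose output does not depend on the order of the data [6], but the algorithm of [2] does depend on this order. Komarova and Rivin [7] analyzed a memoryless learner whose time is governed by heavy-tailed variables, because an almost correct hypothesis is refuted slowly. We know of no earlier quantitative estimate of the stabilization time for the algorithm of [2].

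Here we show that an almost correct NN classifier can produce, through its own correction, one that is still harder to refute, and that this can recur exponentially many times. This happens for two convex classes with a constant margin and uniform sampling (Theorem 1). We then prove an upper bound of the same form (Theorem 2) and find the tail exponent for two polytopes (Theorem 3). All results concern Algorithm 1 of [2], not its variant with convex hulls.

A tiny remote part of a class delays any NN rule, and a specially chosen initial state can have an arbitrarily small positive error. The following assumptions exclude these trivial causes of delay.

**Assumption 1.** The classes $C_1,\dots,C_N$, $N\ge2$, are convex compact subsets of the unit ball of the Euclidean space $\mathbf R^d$. Each contains a ball of radius $\varepsilon$, and the distance between any two is at least $\varepsilon$.

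**Assumption 2.** Each class starts with one representative, uniformly distributed in it. Each presented object is obtained by choosing a class with probability $1/N$ and then a uniform point of this class. All choices are independent. The law of an object is denoted by $\mu$.

**Algorithm 1** (learning on mistakes [2]).

*Step 0 (Initialization).* Store the initial representatives and put $t=1$.

*Step 1 (Test).* Receive the $t$-th object $x$ and its class. Call $x$ *misclassified* if some representative of another class is at least as close to $x$ as every representative of its own class.

*Step 2 (Productive step).* If $x$ is misclassified, store it as a representative of its class.

*Step 3 (Next iteration).* Increase $t$ by one and return to Step 1.

Let $T$ be the iteration of the last productive step, with $T=0$ if there is none. Let $m$ be the largest number of points of $\bigcup C_i$ with pairwise distances at least $\varepsilon$. The representatives are such points, so there are never more than $m$ of them. Comparison of volumes gives $N\le m\le(3/\varepsilon)^d$.

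**Theorem 1.** *There are absolute constants $\varepsilon,c>0$ such that, for every sufficiently large $d$, some two classes in $\mathbf R^d$ satisfy Assumption 1 and, under Assumption 2,*
$$\mathbf P\{T\ge\exp(e^{cd})\}\ge1-e^{-cd}.$$

*Remark 1.* The delay comes from discarding correctly classified objects. Under Assumptions 1 and 2, the classes can be covered by at most $(7/\varepsilon)^d$ balls of radius $\varepsilon/3$ centered in them. By convexity, each ball has $\mu$-measure at least $(\varepsilon/6)^d/N$. The rule that stores all objects makes no mistakes once every ball has been visited. So it errs after iteration $n$ with probability at most $(7/\varepsilon)^d\exp(-n(\varepsilon/6)^d/N)$.

*Remark 2.* The theorem concerns exact stabilization. During the long waits, the probability of error is positive but extremely small. The constants in the proof are not optimized.

**Proof.** We denote the classes by $C_0,C_1$ and read their indices modulo 2. They will have corners $v_k\in C_k$, each equidistant from $v_{k-2}$ and $v_{k-1}$. Representatives near the latter two points will misclassify only a small cap at $v_k$, about half as deep as the preceding cap. We use two standard devices: nearly orthogonal random vectors, and additional coordinates that concentrate volume near the maximum of a concave function.

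Put $\gamma=10^{-8}$ and $\eta=10^{-6}$. Let $p=\lfloor d/K\rfloor$, $q=d-p$ and $M=\lfloor e^{p/20000}\rfloor$, where the absolute constant $K$ is chosen in part 4. Write points as $X=(x,y)\in\mathbf R^p\times\mathbf R^q$, identify $x$ with $(x,0)$, and denote balls in the two factors by $B^p$ and $B^q$.

*1. The corners.* In $\mathbf R^p$ take a plane with orthonormal basis $z_0,z_1$ and seven subspaces of dimension $p'=\lfloor(p-2)/7\rfloor$, all mutually orthogonal. For $-2\le k\le M+4$, choose a unit vector $e_k$ in the subspace numbered $k\bmod 7$ so that $|\langle e_j,e_k\rangle|\le1/20$ for $j\ne k$.

Such a choice exists for large $d$. For independent random coordinates $\pm1/\sqrt{p'}$, Hoeffding's inequality bounds the probability that a given pair fails by $2e^{-p'/800}$, and $(M+7)^2e^{-p'/800}<1$. Note that $e_j\perp e_k$ whenever $1\le|j-k|\le6$.

Reading the indices of $z$ modulo 2, define
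$$v_k=z_k+e_k+e_{k+1}+e_{k+2},\qquad u_k=e_{k-2}+\tfrac12(e_{k+3}-e_{k+4})\qquad(0\le k\le M),$$
$$w_k=v_{k-2}-v_{k-1}=z_k-z_{k-1}+e_{k-2}-e_{k+1}\qquad(2\le k\le M).$$
Then $|v_k|=|w_k|=2$ and $|u_k|<5/4$. Write $j\equiv k$ for equal parity. Expanding the products gives, for all indices in range,
$$|v_k-v_{k-1}|=|v_k-v_{k-2}|=2,\qquad 5<|v_k-v_j|^2<7\quad(j\equiv k,\ |j-k|\ge4),\tag{1}$$
$$\langle v_k,w_k\rangle=0,\qquad\langle v_j,w_k\rangle\ge0.7\quad(j\equiv k,\ j\ne k),\qquad\langle v_j,v_1-v_0\rangle\ge0.7\quad(j\text{ odd}),\tag{2}$$
$$\langle u_k,w_k\rangle=1,\qquad\langle u_k,v_{k+1}-v_k\rangle=\tfrac12,\qquad\langle u_k,v_{k+2}-v_k\rangle=0.\tag{3}$$
In both inequalities of (2), the vectors $z$ contribute 1, and each of the six other terms is at least $-1/20$.

*2. The classes.* Put $o_i=v_i+\gamma u_i$ and $s_k(x)=\langle x-v_k,w_k\rangle$. Define
$$f_i(x)=\frac{3-|x-o_i|}{10}\quad(i=0,1),\qquad f_k(x)=s_k(x)-\frac{|x-v_k-s_k(x)u_k|}{20}\quad(2\le k\le M).$$
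These functions are concave and 3-Lipschitz. Let
$$G_0=\{x:\langle x,z_0-z_1\rangle\ge\tfrac12\},\qquad G_1=\{x:\langle x,z_1-z_0\rangle\ge\tfrac12,\ \langle x,v_1-v_0\rangle\ge\tfrac12\},$$
$$C_i=\{(x,y):x\in G_i,\ |y|\le\gamma f_k(x)\text{ for all }k\equiv i,\ 0\le k\le M\}.$$

By (1) and (2), for $k\ge2$ we have $f_k(v_k)=0$, and $f_k(v_j)\ge0.7\cdot\frac{15}{16}-\frac{\sqrt7}{20}>\frac12$ when $j\equiv k$, $j\ne k$. For $i=0,1$ and $j\equiv i$, we have $0.03\le f_i(v_j)\le0.3$. So $f_k$ is the smallest of the functions of its parity near $v_k$. For every $0\le k\le M$ this gives:
$$\text{if }|x-v_k|\le10^{-3},\text{ then }\ (x,y)\in C_k\iff|y|\le\gamma f_k(x).\tag{4}$$

The sets $C_i$ are convex and compact, lie in the ball of radius 6 about the origin, and are at distance at least $1/\sqrt2$. By (4), $C_i$ contains the ball of radius $\gamma/4$ about $o_i$. Scaling by $1/6$ gives Assumption 1 with $\varepsilon=\gamma/24$. Scaling does not affect the algorithm, so we keep the original scale.

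For $k\ge2$ and $X\in C_k$, the inequality $|y|\le\gamma f_k(x)$ implies
$$|y|\le\gamma s_k(x),\qquad|X-v_k|\le22\,s_k(x).\tag{5}$$

*3. The misclassified set.* For a sequence $X_j=(x_j,y_j)\in C_j$, put $\sigma_0=\sigma_1=\gamma$ and, for $j\ge2$,
$$\sigma_j=\tfrac12\bigl(|v_j-X_{j-2}|^2-|v_j-X_{j-1}|^2\bigr),\qquad H_j=\{X\in C_j:|X-X_{j-1}|\le|X-X_{j-2}|\}.$$
Call the sequence *regular* if each of its terms satisfies
$$|x_j-v_j-\sigma_ju_j|\le\sigma_j/100,\qquad|y_j|\le\sigma_j.\tag{6}$$
In this case $\Delta_j=X_j-v_j$ satisfies $|\Delta_j|\le2\sigma_j$.

Let $X_0,\dots,X_{k-1}$ be regular, $2\le k\le M$. We first show by induction on $k$ that
$$\sigma_{k-1}/3\le\sigma_k\le2\sigma_{k-1}/3.\tag{7}$$
By (1),
$$\sigma_k=\langle v_k-v_{k-1},\Delta_{k-1}\rangle-\langle v_k-v_{k-2},\Delta_{k-2}\rangle+\tfrac12\bigl(|\Delta_{k-2}|^2-|\Delta_{k-1}|^2\bigr).$$
We have $\sigma_{k-1}\le\sigma_{k-2}\le\min(3\sigma_{k-1},\gamma)$, by definition if $k=2$ and by induction otherwise. Hence (3) and (6) give
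$$|\sigma_k-\sigma_{k-1}/2|\le(\sigma_{k-1}+\sigma_{k-2})/50+2\sigma_{k-2}^2<\sigma_{k-1}/6,$$
which proves (7).

The inequality defining $H_k$ is equivalent to $\langle X-v_k,w_k+\Delta_{k-2}-\Delta_{k-1}\rangle\le\sigma_k$. By (5), its left side differs from $s_k(x)$ by at most $88\gamma s_k(x)$. Therefore
$$\{X\in C_k:s_k(x)\le(1-\eta)\sigma_k\}\subset H_k\subset\{X\in C_k:s_k(x)\le(1+\eta)\sigma_k\}.\tag{8}$$
In particular, $H_k$ lies within $23\sigma_k\le23\gamma$ of $v_k$.

We claim that *the representatives $X_0,\dots,X_{k-1}$ misclassify exactly the points of $H_k$.*

Let $X\in H_k$. Then $X_{k-1}$ is at least as close to $X$ as $X_{k-2}$ is, and $|X-X_{k-1}|\le2+25\gamma$. By (1), the remaining representatives of $C_k$ are at distance at least $\sqrt5-25\gamma$ from $X$. So $X$ is misclassified.

Conversely, let $X$ be misclassified because of a representative $X_j$ of the other class. If $j=0$, then $X\in C_1$ and $|X-v_0|^2-|X-v_1|^2=2\langle x,v_1-v_0\rangle\ge1$. Replacing $v_0,v_1$ by $X_0,X_1$ changes this difference by less than $100\gamma$. So $X_1$ is strictly closer than $X_0$, a contradiction.

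Hence $j\ge1$, and comparison with $X_{j-1}$ shows that $X\in H_{j+1}$. If $j+1<k$, the representative $X_{j+1}$ of the class of $X$ is within $25\gamma$ of $X$, again a contradiction. So $j+1=k$, and the claim follows.

*4. Regularity persists.* We choose $K$ so that each successive representative violates (6) with probability at most $e^{-p}$.

For $i=0,1$, the points of $C_i$ violating (6) lie in $B^p(o_i,3)\times B^q(0,\gamma(3-\gamma/100)/10)$. By (4), $C_i$ contains $B^p(o_i,\gamma/200)\times B^q(0,\gamma(3-\gamma/200)/10)$. So an initial representative violates (6) with probability at most
$$(600/\gamma)^p(1-\gamma/600)^q.\tag{9}$$

Now suppose that the stored sequence $X_0,\dots,X_{k-1}$ is regular, $2\le k\le M$, and write $\sigma=\sigma_k$. At the point $v_k+(1-3\eta)\sigma u_k$, both $s_k$ and $f_k$ equal $(1-3\eta)\sigma$. Their Lipschitz constants are at most 2 and 3, so (4) and (8) give
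$$H_k\supset B^p\bigl(v_k+(1-3\eta)\sigma u_k,\ \eta\sigma\bigr)\times B^q\bigl(0,(1-6\eta)\gamma\sigma\bigr).$$
Thus $H_k$ has positive volume. By the claim, a next representative $X_k$ appears almost surely and is conditionally uniform in $H_k$.

Every $X\in H_k$ has $|y|\le\sigma$, by (5) and (8). If also $f_k(x)\ge(1-10\eta)\sigma$, then (8) gives
$$|s_k(x)-\sigma|\le10\eta\sigma,\qquad|x-v_k-s_k(x)u_k|=20\bigl(s_k(x)-f_k(x)\bigr)\le220\eta\sigma,$$
and (6) follows. The points of $H_k$ violating (6) therefore lie in $B^p(v_k,23\sigma)\times B^q(0,(1-10\eta)\gamma\sigma)$. Their conditional probability is at most
$$(23/\eta)^p(1-4\eta)^q.\tag{10}$$
Since $q\ge(K-1)p$, a sufficiently large absolute $K$ makes both (9) and (10) at most $e^{-p}$.

*5. The waiting time.* With probability at least $1-Me^{-p}$, the algorithm stores a regular sequence $X_0,\dots,X_{M-1}$. The misclassified set is then $H_M$. Each class contains a ball of radius $\gamma/4$, so (7) gives, for large $d$,
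$$0<\mu(H_M)\le(92\sigma_M/\gamma)^d\le\bigl(92(2/3)^{M-1}\bigr)^d\le e^{-Md/3}.$$
Another productive step occurs almost surely, but it occurs within the next $e^{Md/6}$ iterations with probability at most $e^{-Md/6}$. Hence
$$\mathbf P\{T\ge e^{Md/6}\}\ge1-Me^{-p}-e^{-Md/6}.$$
Since $M=\lfloor e^{p/20000}\rfloor$ and $p=\lfloor d/K\rfloor$, this gives the assertion. ∎

**The case of arbitrary convex classes.**

**Theorem 2.** *Under Assumptions 1 and 2, for every $0<\theta<1$,*
$$\mathbf E\,T^{\theta/d}\le\Lambda^{2m},\qquad\Lambda=\frac{300\,d\,m^4}{\varepsilon(1-\theta)}.$$

**Consequence 1.** *Fix a sufficiently small $\varepsilon$. Let $T_d$ be the supremum of the median of $T$ over all systems of classes in $\mathbf R^d$ under Assumptions 1 and 2. There are $c,c'>0$ such that, for all large $d$,*
$$\exp(e^{cd})\le T_d\le\exp(e^{c'd}).$$

The lower bound is Theorem 1. For the upper bound, Markov's inequality with $\theta=1/2$ shows that the median is at most $\Lambda^{8md}$, and $m\le(3/\varepsilon)^d$.

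**Proof of Theorem 2.** We measure how far the history of learning is from a tie. Each productive step will increase a negative moment of this distance by a factor of at most $\Lambda^2$.

We repeatedly use the following fact. Let $\psi$ be continuous and concave on a convex compact set $P$, with $\min\psi\ge\alpha$ and $\max\psi\ge h$. For $\alpha\le\beta<h$, a homothety centered at a maximum point gives
$$\operatorname{vol}\{x\in P:\psi(x)\ge\beta\}\ge\Bigl(\frac{h-\beta}{h-\alpha}\Bigr)^d\operatorname{vol}P.\tag{11}$$

*1. Notation.* Let $S_k=(x_1,\dots,x_k)$ be the first $k\ge N$ representatives, beginning with the initial ones, and let $\ell_1,\dots,\ell_k$ be their classes. For every class $i$ and index $j\le k$ with $\ell_j\ne i$, put
$$\varphi_{ij}(x;S_k)=\min_{a\le k:\ \ell_a=i}\bigl(|x-x_a|^2-|x-x_j|^2\bigr),$$
$$D_{ij}(S_k)=\max_{x\in C_i}\varphi_{ij}(x;S_k),\qquad P_{ij}(S_k)=\{x\in C_i:\varphi_{ij}(x;S_k)\ge0\}.$$
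The function $\varphi_{ij}$ is concave in $x$. Within the unit ball, it is 4-Lipschitz in $x$ and in each representative separately.

For $x\in C_i$, put $\varphi=\max_j\varphi_{ij}$. The probability of a mistake is $\pi(S_k)=\mu\{\varphi(\cdot\,;S_k)\ge0\}$. A point lies in at most $m$ of the sets $P_{ij}$, so
$$\sum_{i,j}\mu(P_{ij})\le m\pi.\tag{12}$$

Let $\rho(S_k)$ be the least of the numbers
$$\operatorname{dist}(x_n,\partial C_{\ell_n})\ \ (n\le k),\qquad\varphi(x_n;S_{n-1})\ \ (N<n\le k),\qquad|D_{ij}(S_n)|\ \ (N\le n<k).$$
Let $\delta(S_k)$ be the least of $\rho(S_k)$ and all $|D_{ij}(S_k)|$. Both quantities are at most 1. Put
$$A_k=\mathbf E\,\rho(S_k)^{-\theta},\qquad B_k=\mathbf E\,\delta(S_k)^{-\theta},$$
where the integrands are zero if a $k$-th representative never appears. We prove successively that
$$A_N\le\Lambda,\qquad B_k\le\Lambda A_k,\qquad A_{k+1}\le\Lambda B_k.\tag{13}$$
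At each stage the preceding expectation is finite, so the corresponding $\rho$ or $\delta$ is almost surely positive.

*2. Adding a representative.* If $L\ge1$ and $\mathbf P\{Y<r\}\le Lr$ for $0<r\le1$, then $\mathbf EY^{-\theta}\le L/(1-\theta)$. The distance to the boundary is concave on a class, so (11) gives $\mathbf P\{\rho(S_N)<r\}\le Ndr/\varepsilon$. Hence $A_N\le\Lambda$.

Now condition on $S_k$ with $\pi>0$ and $\delta=\delta(S_k)>0$. If $P_{ij}$ is nonempty, then $D_{ij}\ge\delta$. Move a maximum point of $\varphi_{ij}$ the fraction $\delta/16$ of the way to the center of a ball of radius $\varepsilon$ in $C_i$. At the resulting point, $\varphi_{ij}\ge\delta/2$, and the distance to $\partial C_i$ is at least $\varepsilon\delta/16$.

Apply (11) on $P_{ij}$ to $\psi=\min(\varphi_{ij},\operatorname{dist}(\cdot,\partial C_i))$. The part of $P_{ij}$ where $\psi<r\delta$ has relative volume at most $16dr/\varepsilon$. If $r\le1$ and $\rho(S_{k+1})<r\delta$, then $x_{k+1}$ lies in one of these parts. By (12), this event has conditional probability at most $16dmr/\varepsilon$. Hence $A_{k+1}\le\Lambda B_k$.

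*3. Perturbing the history.* Fix the labels $\ell_1,\dots,\ell_k$. On the set $\Omega=\{S_k\in\prod_n C_{\ell_n}:\rho(S_k)>0\}$, the histories with these labels have the subprobability density
$$F(S_k)=\text{const}\cdot\prod_{n=N}^{k-1}\pi(S_n)^{-1}.$$
Put $\kappa=1/(40dm^2)$. We claim that *moving one point of $S_k\in\Omega$ by at most $\kappa\rho(S_k)$ keeps the history in $\Omega$ and multiplies each of $\rho$ and $F$ by a factor in $[1/2,2]$.*

Write $\rho=\rho(S_k)$ and $\beta=4\kappa\rho$. The moved point stays in its class, and every number in the definition of $\rho$ changes by at most $\beta$. This proves the assertions about $\Omega$ and $\rho$.

For $N\le n<k$, the change in $\pi(S_n)$ is at most
$$\sum_{i,j}\mu\{x\in C_i:-\beta\le\varphi_{ij}(x;S_n)<\beta\}.$$
A term with $D_{ij}(S_n)\le-\rho$ vanishes. In every other term $D_{ij}(S_n)\ge\rho$, and (11), applied on $\{x\in C_i:\varphi_{ij}\ge-\beta\}$, bounds the term by
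$$\Bigl[\Bigl(\frac{1+4\kappa}{1-4\kappa}\Bigr)^d-1\Bigr]\mu(P_{ij})\le20\kappa d\,\mu(P_{ij}).$$
By (12), the relative change in $\pi(S_n)$ is at most $1/(2m)$. There are fewer than $m$ factors in $F$, so the claim follows.

*4. Near-ties are unlikely.* Fix also a pair $(i,j)$. By Assumption 1, there is a unit vector $\nu$ with $\langle x-x',\nu\rangle\ge\varepsilon$ for all $x\in C_i$ and $x'\in C_{\ell_j}$. Move $x_j$ along a line in the direction $\nu$, with length parameter $s$, keeping the other points fixed. While $x_j\in C_{\ell_j}$, the function $D(s)=D_{ij}(S_k)$ increases with slope at least $2\varepsilon$.

Let $Z$ be the set of $s$ for which $S_k\in\Omega$ and $|D(s)|<\varepsilon\kappa\rho(s)$. If $Z$ is nonempty, then $D$ has a unique zero $s_*$ with $x_j\in C_{\ell_j}$, and $|s-s_*|\le\kappa\rho(s)/2$ for all $s\in Z$. Denote the values of $F$ and $\rho$ at $s_*$ by $F_*$ and $\rho_*$.

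By part 3, $Z$ is contained in $I=[s_*-\kappa\rho_*,s_*+\kappa\rho_*]$. On $I$ we have $F_*/2\le F\le2F_*$ and $\rho\le2\rho_*$. Therefore
$$\int_ZF|D|^{-\theta}ds\le\frac{4F_*\kappa\rho_*(2\varepsilon\kappa\rho_*)^{-\theta}}{1-\theta}\le\frac{4}{\varepsilon\kappa(1-\theta)}\int_IF\rho^{-\theta}ds.$$
At the other points of the line in $\Omega$, we have $|D|^{-\theta}\le\rho^{-\theta}/(\varepsilon\kappa)$. Integrate over the remaining coordinates, then sum over the at most $m^2$ pairs $(i,j)$ and over the labels. This gives
$$B_k\le\Bigl(1+\frac{5m^2}{\varepsilon\kappa(1-\theta)}\Bigr)A_k\le\Lambda A_k,$$
which completes the proof of (13).

*5. The waiting times.* If $\pi(S_k)>0$, then some $D_{ij}(S_k)$ is at least $\delta(S_k)$. Since $\varphi_{ij}\ge D_{ij}-8$ on $C_i$, (11) gives $\pi(S_k)\ge(\delta(S_k)/8)^d/N$. The wait $W_k$ for the next productive step is geometric with mean $1/\pi(S_k)$. By Jensen's inequality,
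$$\mathbf E\bigl[W_k^{\theta/d}\mid S_k\bigr]\le8N\delta(S_k)^{-\theta}.$$
Put $W_k=0$ if no such step occurs. Then $T=\sum_{k=N}^{m-1}W_k$. Subadditivity of $t\mapsto t^{\theta/d}$ and (13) give
$$\mathbf E\,T^{\theta/d}\le8N\sum_{k=N}^{m-1}B_k\le8m^2\Lambda^{2(m-N)}\le\Lambda^{2m}.\qquad∎$$

**The case of two fixed classes.**

**Theorem 3.** *Let Assumptions 1 and 2 hold with $N=2$, and let $\mathbf P\{T>0\}>0$. Then $\mathbf ET=\infty$. If both classes are polytopes, then, for some $c>0$ depending on them and all large $n$,*
$$c\,n^{-1/d}\le\mathbf P\{T>n\}\le e\,n^{-1/d}\bigl(300\,d\,m^4\varepsilon^{-1}\ln n\bigr)^{2m}.$$

*Remark 3.* The almost sure boundedness in Remark 2 of [2] must therefore be understood as almost sure finiteness. For two classes under our assumptions, the mean duration is finite only if the initial representatives almost surely need no correction.

**Proof.** The upper bound follows from Theorem 2 and Markov's inequality with $\theta=1-1/\ln n$. Below, $c_1,\dots,c_4$ are positive constants depending on the classes.

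For the initial pair $(a,b)\in C_1\times C_2$, put $h=b-a$ and $z=(a+b)/2$. Then
$$D_{12}=2\max_{x\in C_1}\langle x-z,h\rangle,\qquad D_{21}=2\max_{x\in C_2}\langle z-x,h\rangle.$$
The function $D=\max(D_{12},D_{21})$ is Lipschitz. It is negative at a closest pair of points of the classes. It is positive somewhere, since $D\le0$ implies $\pi=0$.

Hence $C_1\times C_2$ contains two balls of equal radius, with $D<0$ on one and $D>\tau_0>0$ on the other. Join their central sections perpendicular to the line of centers by parallel segments. These segments lie in $C_1\times C_2$. For $0<\tau\le\tau_0$, each has a part of length at least a constant times $\tau$ on which $0<D<\tau$. By Fubini's theorem,
$$\mathbf P\{0<D<\tau\}\ge c_1\tau.\tag{14}$$

On this event, the misclassified set consists of at most two caps of width at most $\tau/(2\varepsilon)$, and $0<\pi\le c_2\tau$. So $\mathbf P\{T>n\}\ge c_1\tau(1-c_2\tau)^n$ for small $\tau$. Taking $\tau=1/(2c_2n)$ gives a lower bound of order $1/n$, and hence $\mathbf ET=\infty$.

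Now let the classes be polytopes. Remove from the event in (14) the pairs for which $|\langle h,v-v'\rangle|<\xi$ for some distinct vertices $v,v'$ of one class. The corresponding vectors $h$ fill a volume $O(\xi)$. For fixed $h$, both $D_{12}$ and $D_{21}$ are affine in $z$ with gradients of length at least $2\varepsilon$. So the points $z$ with $0<D<\tau$ fill a volume $O(\tau)$, and the removed probability is at most $c_3\xi\tau$. Fix $\xi=c_1/(2c_3)$.

For a remaining pair, the affine function $\varphi$ on each class attains its maximum, which is less than $\tau$, at a vertex $v$. At all other vertices it is smaller by at least $2\xi$. When a misclassified point is written as a convex combination of vertices, these other vertices have total weight at most $\tau/(2\xi)$. The point is therefore within $\tau/\xi$ of $v$, and $0<\pi\le c_4\tau^d$. Consequently, for small $\tau$,
$$\mathbf P\{T>n\}\ge\tfrac12c_1\tau(1-c_4\tau^d)^n.$$
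Taking $\tau=(2c_4n)^{-1/d}$ gives the lower bound. ∎

Thus, for uniformly sampled convex classes with a small constant lower bound on the margin and the inradii, the worst-case median duration of NN learning on mistakes is doubly exponential in the dimension. In particular, the net bound of [2] on the number of corrections cannot be extended to a bound on the number of iterations that is polynomial in the size of the net and in $\varepsilon^{-d}$.

REFERENCES

1. Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. Proceedings of the Symposium on the Mathematical Theory of Automata, 12, pp. 615-622.
2. Norkin, V. I. (2022). On the finite convergence of the NN classification learning on mistakes. Dopov. Nac. akad. nauk Ukr., No. 1, pp. 34-38. https://doi.org/10.15407/dopovidi2022.01.034
3. Hart, P. E. (1968). The condensed nearest neighbor rule. IEEE Transactions on Information Theory, 14, Iss. 3, pp. 515-516.
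4. Christiansen, E. (2013). An upper bound on prototype set size for condensed nearest neighbor. arXiv:1309.7676.
5. Dasgupta, S. & So, G. (2023). Online nearest neighbor classification. arXiv:2307.01170.
6. Rossmanith, P. & Zeugmann, T. (2001). Stochastic finite learning of the pattern languages. Machine Learning, 44, pp. 67-91.
7. Komarova, N. L. & Rivin, I. (2001). Mathematics of learning. arXiv:math/0105235.
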